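\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cp}{\mathsf{C}}

\begin{document}

\title{On the Capacity of Noisy Computations\\ with Noisy Encoders and Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simon's coding theorem for noisy computation places an unreliable device between an injective encoder and an injective decoder, both assumed faultless. Here they are circuits in which every gate is disturbed independently by a known finite channel. Each letter fed to the device comes from a gate of its own, the result is delivered on von Neumann bundles, and injectivity is required of the signals actually produced. A single-letter capacity is obtained for memoryless devices and for ergodic sources of which the target function both keeps and discards information at a positive rate. Every lower rate is achieved with bounded fan-in, and with polynomial size if the source and the target function are memoryless. Every higher rate is excluded by a strong converse, whatever the size and the fan-in. A second single-letter formula, which can be strictly smaller, covers encoders whose output gates are not read by other gates. For devices with memory and unrestricted fan-in, the capacity is given by an information-spectrum formula.
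\end{abstract}

\section{Introduction and related works}

There are two classical ways to compute with unreliable hardware. Von Neumann \cite{vN} replicates gates and trusts none of them. Elias \cite{Elias} encodes the data, trusts the encoder and the decoder, and asks whether the code can keep a positive rate. The second approach needs a rule that stops the trusted parts from doing all the work. When the rule is that operands are encoded separately and decoding is bijective, the rate tends to zero for operations such as AND \cite{Elias,PR,Winograd,Ahlswede}. Winograd and Cowan \cite{WC} obtained positive rates for devices made of an exact function followed by a channel.

Simon \cite{Simon10,Simon11,Simon16} treated general noisy implementations $F$ of a function $f$. Operands are encoded jointly, and the rule is that neither encoding nor decoding may discard information. For asymptotically mean stationary (AMS) ergodic processes, the coding theorem and weak converse of \cite{Simon11} are expressed through
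\[
C_f(F)=\sup_X\big[\overline H(X|f(X))+\overline I(f(X);F(X))\big].
\]
They assume a faultless encoder and decoder. The conclusion of \cite{Simon11} points out that a noisy encoder leads to a cascade of noisy computations, and leaves that case aside.

Faulty coding hardware has been studied without Simon's rule. Varshney \cite{Varshney} analyzes faulty iterative decoders and notes that, in communication, noise at the encoder may be merged with the channel. Hachem et al.\ \cite{Hachem} consider faults inside the encoder. Yang, Grover and Kar \cite{YGK} compute linear maps using only unreliable gates. Liu, Ma and Tafazolli \cite{LMT} give cut-set bounds for unreliable receivers. Under Simon's rule, merging the encoder noise with the device gives a wrong answer (Section~\ref{SecDiscussion}). The input must still be recoverable after that noise has acted, and $f$, applied to the disturbed word, must reveal the desired result and nothing else.

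The last requirement is a secrecy condition, and the closest mathematical work concerns broadcasting with confidential messages. The two-receiver problem is due to Csisz\'ar and K\"orner \cite{CK78}; Chia and El Gamal \cite{CE} study three receivers. Ahlswede and Cai \cite{AC} showed how secure feedback turns channel noise into a key. Dai et al.\ \cite{Dai} combine that idea with a common message for two degraded receivers, under an equivocation criterion. The present problem has three receivers: the encoded word, its exact image and its noisy image. The last two need not be comparable. Feedback is present because a gate may read an output gate. Our codes use the superposition structure of \cite{CK78} and the key chaining of \cite{AC}. Our strong converse uses the change of measure of Gu and Effros \cite{GE} and of Tyagi and Watanabe \cite{TW}.

This paper determines the capacity of a noisy computation when all gates of the encoder and decoder are noisy, under the conventions that each device input has its own gate and that results are delivered on bundles of wires. To our knowledge this capacity was not known. Section~\ref{SecModel} describes the hardware. Section~\ref{SecCapacity} defines the capacities and proves a coding lemma. Section~\ref{SecReliable} states the assumption on the source, extends Simon's rule to noisy encoders, and shows that the extension agrees with the original for exact gates. Section~\ref{SecTheorems} proves a coding theorem with bounded fan-in and a matching strong converse for memoryless devices. It also proves a general formula for devices with memory, which contains the rates constructed in \cite{Simon11}. Section~\ref{SecDiscussion} solves an example in which gate noise costs no rate at all, provided that the encoder reads its own outputs.

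\section{Model for Noisy Computation with Noisy Gates}\label{SecModel}

Alphabets are finite and logarithms are natural. We write $\|P-Q\|=\frac12\sum_x|P(x)-Q(x)|$ and call it the distance between $P$ and $Q$. Information densities are denoted by
\[
i(U;Z)=\log\frac{P(Z|U)}{P(Z)},\qquad i(V;X|U)=\log\frac{P(X|U,V)}{P(X|U)}.
\]

A {\em device} consists, for each $n$, of a function $f^n:A^n\to B^n$ and a channel $F^n$ from $A^n$ to $C^n$. On input $X^n$, its exact output is $Y^n=f^n(X^n)$ and its actual output $Z^n$ is drawn from $F^n(\cdot|X^n)$. The device is {\em memoryless} if a function $f$ and a channel $F$ act independently on each letter.

Gate noise is a channel $W$ from $A$ to $A$ whose rows are not all equal. A {\em gate} applies a function to the wires it reads and obtains an {\em intended value} $v\in A$. It emits a letter drawn from $W(\cdot|v)$, with fresh randomness. Its {\em fan-in} is the number of wires it reads. A {\em circuit} is a finite acyclic network of gates. As in \cite{vN}, wires are exact and may be read any number of times. Exact gates correspond to $W=\mathrm{id}$.

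An {\em encoder} is a circuit with input $S\in A'^k$ and $n$ distinct output gates, which emit $X^n$ (Figure~\ref{Fig}). Let $V_i$ be the intended value of the $i$th output gate. If the output gates are numbered in the order of evaluation, then
\begin{equation}\label{Factor}
P(x_i|s,v^i,x^{i-1})=W(x_i|v_i).
\end{equation}
For a memoryless device this numbering is no restriction. The encoder is {\em without read-back} if no gate reads an output gate. In that case
\begin{equation}\label{FactorPlain}
P(x^n|s,v^n)=\prod_i W(x_i|v_i).
\end{equation}

\begin{figure}[htbp]
\[
\xymatrix@C=3pc{
S\ar[r]\ar[d]_{g^k} & V^n\ar[r]_{W} & X^n\ar@/_1pc/@{-->}[l]_{\text{read-back}}\ar[r]^{F^n}\ar[d]^{f^n} & Z^n\ar[r] & \hat T\\
T\ar@{<-->}[rr]_{\text{same information about }S} & & Y^n
}
\]
\caption{Computing $T=g^k(S)$ with a noisy encoder and a noisy device}\label{Fig}
\end{figure}

Fix $a_0,a_1\in A$ and $A_1\subset A$ with $p_0=W(A_1|a_0)<p_1=W(A_1|a_1)$. A {\em bundle} is a set of gate outputs. Its {\em reading} is $1$ if the fraction of them lying in $A_1$ exceeds $(p_0+p_1)/2$, and $0$ otherwise.

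The next lemma is a form of von Neumann's restoration argument. Part (b) gives more than a small error probability: the law of the error depends, up to $\zeta$, only on the value computed. Without this, the errors could reveal information about the input.

\begin{lemma}\label{LemTrees}
There are $r_0$ and $c_0>0$, depending only on $W$ and the alphabets, with the following property. For each $r\ge r_0$ there is a channel $W_r$, equal to $W$ if $W$ is deterministic, such that $\|W_r(\cdot|v)-W(\cdot|v)\|\le e^{-c_0r}$ for all $v$, and such that (a) and (b) hold for every function $\varphi$ of $w$ wires with alphabets among $A,A',C$.
\begin{enumerate}
\item[(a)] If $\varphi$ is Boolean, there is a tree of gates of fan-in at most $r$ and depth at most $w+1$ such that, on every input, the roots of $q'$ disjoint copies form a bundle whose reading differs from $\varphi$ with probability at most $e^{-c_0q'}$.
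\item[(b)] If $\varphi$ takes values in $A$ and $0<\zeta<1/2$, there is a tree of gates of fan-in at most $r$ and depth $O(w+\log(1/\zeta))$ whose root emits, on every input, a letter with law within $\zeta$ of $W_r(\cdot|\varphi)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\Delta=p_1-p_0$, $\sigma=\max(|A|,|A'|,|C|)$ and $q=\lfloor(r-1)/\sigma\rfloor$. Say that a gate carries the bit $b$ with error $\eta$ if it intends $a_{1-b}$ with probability $\eta$ and $a_b$ otherwise. Let $\lambda_b(\eta)$ be the probability that $q$ independent such gates have reading $1-b$. For $\eta\le1/4$, the probability $p$ that one of them falls in $A_1$ is on the correct side of $(p_0+p_1)/2$ by at least $\Delta/4$. Hoeffding's inequality gives
\begin{equation}\label{Hoeffding}
\lambda_b(\eta)\le e^{-q\Delta^2/8}.
\end{equation}
The derivative in $p$ of $\Pr[\mathrm{Bin}(q,p)>t]$ is $q\Pr[\mathrm{Bin}(q-1,p)=\lfloor t\rfloor]$. For $t=q(p_0+p_1)/2$, Hoeffding's inequality shows that it tends to zero with $q$, uniformly over these $p$. So for large $r$ the map $\lambda_b$ sends $[0,1/4]$ into itself with Lipschitz constant at most $1/2$. Let $\eta_b\le e^{-q\Delta^2/8}$ be its fixed point.

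(a) We build, by induction on $w$, a tree carrying $\varphi$ with error at most $1/4$. A constant needs one gate. For $w>0$ the root reads the last wire and, for each value of that wire, a bundle of $q$ disjoint copies of the tree for the corresponding restriction of $\varphi$. It intends $a_b$, where $b$ is the reading of the bundle selected by the last wire. Its fan-in is at most $1+\sigma q\le r$ and its error is at most $1/4$. Now apply (\ref{Hoeffding}) with $q'$ in place of $q$.

(b) Label the letters of $A$ by $\lceil\log_2|A|\rceil\le\sigma$ bits, and take the tree of (a) for each bit of $\varphi$. Add $d$ levels to it, in which each gate reads $q$ disjoint copies of the preceding tree and carries their reading. The final root reads a bundle of $q$ such trees for each bit. It intends the letter with the label read, or a fixed letter if there is none. On a given input the bits are misread independently. By contraction, a bit of value $b$ is misread with probability within $2^{-d}$ of $\eta_b$.

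Define $W_r(\cdot|v)$ as the law of the emitted letter when the bits of $v$ are misread with probabilities exactly $\eta_b$. The actual law is within $\sigma2^{-d}$ of $W_r(\cdot|\varphi)$, and the rows of $W_r$ are within $\sigma e^{-q\Delta^2/8}$ of those of $W$. If $W$ is deterministic, then $p_0=0$ and $p_1=1$, so $\eta_0=\eta_1=0$.
\end{IEEEproof}

No separate source of randomness is assumed. If $W$ is not deterministic, one of its rows has all entries at most some $p<1$. Then $w$ constant gates, called {\em coins}, emit a word whose atoms are at most $p^w$. Laying these atoms along $[0,1)$ and rounding to $L$ equal cells gives a variable within $Lp^w$ of uniform on $L$ points.

\section{Capacity of a Noisy Computation with a Noisy Encoder}\label{SecCapacity}

The capacity depends on a number $\theta\in(0,1)$, which will be the fraction of the source entropy kept by the target function.

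\begin{definition}
For a memoryless device, a law of $(U,V,X,Y,Z)$ is {\em admissible} if it has the form $P_{UV}(u,v)W(x|v)F(z|x)$ with $Y=f(X)$. With maxima over admissible laws, put
\begin{align}
\Cp_\theta(W)&=\max\ \min\left\{\frac{I(U;Y)}{\theta},\ \frac{I(U;Z)}{\theta},\ \frac{I(V;X|U)}{1-\theta},\ \frac{H(X|U,Y)}{1-\theta}\right\},\label{Cap}\\
\Cp^\circ_\theta(W)&=\max\ \min\left\{\frac{I(U;Y)}{\theta},\ \frac{I(U;Z)}{\theta},\ \frac{I(V;X|U,Y)}{1-\theta}\right\}.\label{CapPlain}
\end{align}
\end{definition}

Under an admissible law, the five numerators are determined by $P_V$, $H(X|U)$, $H(Y|U)$ and $H(Z|U)$. By the Fenchel--Carath\'eodory theorem, $|A|+2$ values of $U$ therefore suffice, and the maxima are attained.

We shall need the following {\em continuity property}. Suppose that two laws with $Y=f(X)$, admissible or not, have the same $U$-marginal and are at distance at most $\tau$. Then each numerator differs between them by at most $K\sqrt\tau$, where $K$ depends only on $A,B,C$. Indeed, each numerator is a signed sum of entropies of subtuples of $(V,X,Y,Z)$, conditioned on $U$ or unconditioned. Entropy on a fixed alphabet is H\"older continuous with exponent $1/2$, and Jensen's inequality handles the average over $U$.

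\begin{definition}
For an arbitrary device, a {\em test sequence} gives, for each $n$, a pair $(U,V)$ of finite random variables and a circuit with input $V$ whose $n$ distinct output gates emit $X^n$. Let $I_-$ and $I_+$ denote the limits inferior and superior in probability of $1/n$ times an information density. With the supremum over test sequences, put
\[
\Cp^*_\theta(W)=\sup\ \min\left\{\frac{I_-(U;Y^n)}{\theta},\ \frac{I_-(U;Z^n)}{\theta},\ \frac{I_-(V;X^n|U)-I_+(V;Y^n|U)}{1-\theta}\right\}.
\]
\end{definition}

The following lemma takes the place of the Feinstein-type lemma of \cite{Simon11}. Part (a) is threshold decoding, part (b) is soft covering \cite{Hayashi}, and part (c) adapts privacy amplification \cite{BBCM} to a superposition codebook.

\begin{lemma}[Coding lemma]\label{LemCoding}
Let $U\to V\to X\to Z$ be a Markov chain of finite random variables, let $Y$ be a function of $X$, and let $\tau>0$. Draw $u_1,\dots,u_M$ independently from $P_U$. Given these, draw $v_{m,l}$, $1\le l\le N$, independently from $P_{V|U}(\cdot|u_m)$. Fix $m$ and feed $v_{m,l}$ to the channel $P_{XZ|V}$. The following bounds hold in the mean over all random choices.
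\begin{enumerate}
\item[(a)] There are decoding rules such that, for each $l$, the index $m$ is recovered from $Z$ with error at most $\Pr[i(U;Z)\le\log M+\tau]+e^{-\tau}$, and likewise from $Y$. The index $l$ is recovered from $(m,X)$ with error at most $\Pr[i(V;X|U)\le\log N+\tau]+e^{-\tau}$.
\item[(b)] If $l$ is uniform on a fixed set of $L$ indices, the law of $Y$ is at distance at most $\Pr[i(V;Y|U)>\log L-\tau]+e^{-\tau/2}$ from $P_{Y|U}(\cdot|u_m)$.
\item[(c)] Let $l$ be uniform on all $N$ indices, and draw a uniformly random map $\kappa$ from the alphabet of $X$ to $\mathbb Z_J$. For $\alpha_1,\alpha_2,\alpha_3>0$ put
\[
\mathcal G=\{P(X|V)\le\alpha_1,\ P(X|U)\le\alpha_2,\ P(Y|U)\ge\alpha_3\}.
\]
The distance between the law of $(Y,\kappa(X))$ and the product of its first marginal with the uniform law is at most
\[
\Pr[\mathcal G^c]+\sqrt{J(\alpha_1/N+\alpha_2)/\alpha_3}.
\]
\end{enumerate}
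In (b) and (c), the laws compared are conditional on the codebook and on $\kappa$.
\end{lemma}

\begin{IEEEproof}
(a) Decode to the unique index whose information density with the observation exceeds $\log M+\tau$. A wrong word $u_{m'}$ is independent of the observation. By Markov's inequality it passes the test with probability at most $e^{-\tau}/M$. For $l$, argue in the same way conditionally on $u_m$.

(b) Condition on $u_m=u$. The law of $Y$ is $L^{-1}\sum_lP(y|v_{m,l})$, whose mean is $P(y|u)$. Split each term according to whether $P(y|v_{m,l})>Le^{-\tau}P(y|u)$. The large terms contribute to the mean distance at most their mean mass, which averages over $u$ to the stated probability. The sum of the other terms has variance at most $e^{-\tau}P(y|u)^2$ at $y$. It contributes at most $e^{-\tau/2}$.

(c) Condition on $u_m=u$ and keep only the part
\[
\mu(x)=\frac1N\sum_lP(x|v_{m,l})\,1_{\mathcal G}(u,v_{m,l},x)
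\]
of the law of $X$. The rest contributes at most its mass, whose overall mean is $\Pr[\mathcal G^c]$. Separating equal and distinct pairs of indices gives $\Ex\sum_x\mu(x)^2\le\alpha_1/N+\alpha_2$. Let $\mu(y,j)$ be the image of $\mu$ under $(Y,\kappa)$ and $\mu(y)$ its marginal. Over the choice of $\kappa$, the variable $\mu(y,j)$ has mean $\mu(y)/J$, and the variances sum over $(y,j)$ to at most $\sum_x\mu(x)^2$. Only letters $y$ with $P(y|u)\ge\alpha_3$ occur, so there are at most $J/\alpha_3$ pairs $(y,j)$. The Cauchy--Schwarz inequality gives the bound.
\end{IEEEproof}

\section{Reliable computation}\label{SecReliable}

The task is to compute $T=g^k(S)\in B'^k$ from the first $k$ letters $S$ of a source $X'$. Given $h_1,h_2$, call a word $s$ with $t=g^k(s)$ {\em $\delta$-typical} if
\[
|\log P(t)+kh_1|\le k\delta,\qquad|\log P(s|t)+kh_2|\le k\delta.
\]
Let $\pi_k(\delta)$ be the probability that $S$ is not $\delta$-typical. {\em Throughout, we assume that $h_1,h_2>0$ and that $\pi_k(\delta)\to0$ for every $\delta>0$.} The convergence holds when $(X',g(X'))$ is AMS and ergodic, with $h_1=\overline H(g(X'))$ and $h_2=\overline H(X'|g(X'))$, by the Shannon--McMillan--Breiman theorem \cite{Gray}. Put $h=h_1+h_2$ and $\theta=h_1/h$. As in \cite{Simon11}, the rate is $kh/n$.

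A {\em code} is an encoder together with a {\em decoder}. The decoder is a circuit with input $Z^n$ that delivers each binary digit of an estimate $\hat T$ as the reading of a bundle. Some such convention is needed, since a single noisy wire is in general not reliable. Our bundles have width $O(\log n)$.

In \cite{Simon11} the encoder is a map $\mathcal U$ that satisfies, on the typical inputs,
\begin{equation}\label{Rule}
\mathcal U\text{ is injective},\qquad f^n(\mathcal U(s))=f^n(\mathcal U(s'))\iff g^k(s)=g^k(s').
\end{equation}
The equivalence says that the decoding map from exact outputs to results is well defined and injective. For a noisy encoder we impose the same three requirements on the word that actually enters the device.

\begin{definition}
The {\em defect} of a code is $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4$, where
\begin{align*}
\epsilon_1&=\Pr[\hat T\ne T], & \epsilon_2&=\min_\phi\Pr[\phi(X^n)\ne S],\\
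\epsilon_3&=\min_\chi\Pr[\chi(Y^n)\ne T], & \epsilon_4&=\min_Q\Ex\,\|P_{Y^n|S}(\cdot|S)-Q(\cdot|T)\|.
\end{align*}
Here $\phi$ and $\chi$ range over maps and $Q$ over channels. A rate $R>0$ is {\em achievable} if there are codes with $k=\lfloor nR/h\rfloor$ whose defect tends to zero as $n\to\infty$.
\end{definition}

Thus $\epsilon_1$ is the decoding error and $\epsilon_2$ measures information lost by the encoder. The terms $\epsilon_3$ and $\epsilon_4$ are small when the exact output determines the result and tells nothing more about the input. In cryptographic language, $Y^n$ is then a randomized encoding of $T$ \cite{IK}. The objects $\phi,\chi,Q$ only express these requirements and are not part of the hardware.

\begin{lemma}\label{LemExact}
Suppose that $X^n=\mathcal U(S)$ for a map $\mathcal U$. Let $1-\eta$ be the largest probability of a set of inputs on which (\ref{Rule}) holds. Then $\eta\le\epsilon_2+\epsilon_3+\epsilon_4\le3\eta$.
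\end{lemma}

\begin{IEEEproof}
Since $Y^n$ is a function of $S$, we have $\epsilon_4=\min_Q\Ex[1-Q(Y^n|T)]=\min_\xi\Pr[\xi(T)\ne Y^n]$, where $\xi$ ranges over maps. Condition (\ref{Rule}) holds on a set exactly when some maps $\phi,\chi,\xi$ are all correct on that set. Both inequalities follow.
\end{IEEEproof}

For exact gates, then, a vanishing defect means that decoding is reliable and (\ref{Rule}) holds outside a set of vanishing probability. Removing also the inputs with conditional error above $\sqrt{\epsilon_1}$, which have probability at most $\sqrt{\epsilon_1}$, gives the maximal error criterion of \cite{Simon11}. The further requirement of \cite{Simon11} that codewords be conditionally typical is not imposed.

\section{A coding theorem and its strong converse}\label{SecTheorems}

\begin{theorem}\label{ThDirect}
Let the device be memoryless. There are $r_1$ and $c_1>0$ such that, for every $r\ge r_1$, every rate $0<R<\Cp_\theta(W)-e^{-c_1r}$ is achievable with an encoder and a decoder of fan-in at most $r$. In particular, every positive rate below $\Cp_\theta(W)$ is achievable with bounded fan-in. If the source is i.i.d.\ and $g$ acts letter by letter, both circuits can also be given size $n^{O(1)}$ and depth $O(\log n)$, with constants depending on $R$ and $r$.

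The same statements hold for encoders without read-back, with $\Cp^\circ_\theta(W)$ in place of $\Cp_\theta(W)$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{LemTrees} and the continuity property, $r_1$ and $c_1$ can be chosen so that the hypothesis implies $R<\Cp_\theta(W_r)$, or $R<\Cp^\circ_\theta(W_r)$ in the second case. Fix a maximizing law for $W_r$.

We first construct {\em ideal} codes. An ideal encoder computes each letter exactly from $S$, a uniform random variable and the earlier outputs, and sends it through $W_r$. An ideal decoder is a map. We claim that there are $\delta,c>0$ such that, for $n$ large and $kh\le nR$, some ideal code has
\begin{equation}\label{Ideal}
\epsilon\le3\pi_k(\delta)+e^{-cn}
\end{equation}
and uses a uniform variable with $e^{O(n)}$ values.

{\em Step 1: indexing the source.} Choose $R_1$ with $\theta R<R_1<\min\{I(U;Y),I(U;Z)\}$. Choose $R_2>(1-\theta)R$ smaller than the remaining numerators of (\ref{Cap}), or of (\ref{CapPlain}). For small $\delta$ there is $\gamma>0$ such that
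\[
k(h_1+\delta)\le n(R_1-\gamma),\qquad k(h_2+\delta)\le n(R_2-\gamma).
\]
So the typical words have at most $e^{n(R_1-\gamma)}$ results, and each result has at most $e^{n(R_2-\gamma)}$ typical preimages. Give these results distinct indices $m(t)$, and give the typical preimages of each result distinct indices $j(s)$. Extend both maps arbitrarily.

It is now enough to find a random code for which, for each fixed $(m,j)$, four quantities have exponentially small means. They are the errors in recovering $m$ from $Z^n$, $m$ from $Y^n$ and $(m,j)$ from $X^n$, and the distance from the law of $Y^n$ to a law that does not depend on $j$. Averaging over $S$ and fixing a good realization then gives (\ref{Ideal}), because $m$ is a function of $T$. Note that $m$ can be recovered from $X^n$ by way of $Y^n$.

{\em Step 2: no read-back.} Here $R_2<I(V;X|U,Y)=I(V;X|U)-I(V;Y|U)$. Choose $R_3$ with
\[
I(V;Y|U)<R_3<I(V;X|U)-R_2.
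\]
Apply Lemma~\ref{LemCoding} to $n$ independent copies of the maximizing law, with $M=\lceil e^{nR_1}\rceil$, $J=\lceil e^{nR_2}\rceil$, $L=\lceil e^{nR_3}\rceil$, $N=JL$ and $\tau$ a small multiple of $n$. Divide the $N$ indices into $J$ groups of size $L$. Send $v_{m,l}$ with $l$ uniform in group $j$. Parts (a) and (b), with Chernoff's bound, control the four quantities.

If $W$ is deterministic, no coins are available and none are needed. In that case $W_r=W$ and $I(V;X|U,Y)=H(X|U,Y)\le I(V;X|U)$, so the two capacities coincide. Replacing $U$ by $(U,Y)$ keeps the law admissible and decreases no numerator of (\ref{CapPlain}). Then $Y^n$ is a function of $u_m$, and we take $L=1$.

{\em Step 3: read-back.} Let $W$ be nondeterministic. Use blocks $b=0,\dots,\beta$ of length $n'=\lfloor n/(\beta+1)\rfloor$, and send a constant in the remaining positions. Put $M=\lceil e^{n'R_1}\rceil$ and $J=\lceil e^{n'R_2}\rceil$. If $\beta$ is a large enough constant, the indices of Step 1 can be written as
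\[
m=(m_1,\dots,m_\beta)\in\{1,\dots,M\}^\beta,\qquad j=(j_1,\dots,j_\beta)\in\mathbb Z_J^\beta.
\]
Put $m_0=1$. Choose $\eta>0$ with $R_2+4\eta<\min\{I(V;X|U),H(X|U,Y)\}$, and put
\[
L=\lceil e^{n'(I(V;X|U)-R_2-\eta)}\rceil,\qquad N=JL.
\]
Identify the $N$ indices with $\mathbb Z_J\times\{1,\dots,L\}$. Independently for each block, draw a codebook and a map $\kappa_b$ as in Lemma~\ref{LemCoding}, applied to $n'$ independent copies of the maximizing law. Write $\mathbf X_b,\mathbf Y_b$ for the words in block $b$. In that block the encoder sends $v_{m_b,l_b}$, where $l_0$ is uniform and
\[
l_b=\big(j_b+\kappa_{b-1}(\mathbf X_{b-1}),\ l'_b\big)\qquad(b\ge1),
\]
with independent uniform $l'_b$.

The index $l_b$ is independent of the codebook of block $b$, and $N\le4e^{n'(I(V;X|U)-\eta)}$. By part (a), each $m_b$ is recovered from $Z^n$ and from $Y^n$, and each $l_b$ from $X^n$, with exponentially small mean error. Subtracting $\kappa_{b-1}(\mathbf X_{b-1})$ from the first component of $l_b$ gives $j_b$.

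For given codebooks and maps, let $Q_b$ be the law that $\mathbf Y_b$ would have if $l_b$ were uniform, and let $d_b$ be the distance in part (c). Neither depends on $j$. Take
\[
\alpha_1=e^{-n'(H(X|V)-\eta)},\quad\alpha_2=e^{-n'(H(X|U)-\eta)},\quad\alpha_3=e^{-n'(H(Y|U)+\eta)}.
\]
Then $\Pr[\mathcal G^c]$ is exponentially small. We have $H(X|V)+I(V;X|U)=H(X|U)$ and $H(X|U)-H(Y|U)=H(X|U,Y)$. Hence
\[
J(\alpha_1/N+\alpha_2)/\alpha_3\le4e^{n'(R_2-H(X|U,Y)+3\eta)}\le4e^{-n'\eta},
\]
and the mean of $d_b$ is exponentially small.

By induction on $b$, the law of $(\mathbf Y_0,\dots,\mathbf Y_b,\kappa_b(\mathbf X_b))$ is within $d_0+\dots+d_b$ of the product of $Q_0,\dots,Q_b$ and the uniform law. For the induction step, observe that block $b+1$ depends on the earlier blocks only through $\kappa_b(\mathbf X_b)$. If that key is replaced by a uniform one independent of $\mathbf Y_0,\dots,\mathbf Y_b$, then $l_{b+1}$ becomes uniform and independent of them, and the definition of $d_{b+1}$ applies. So $(\mathbf Y_0,\dots,\mathbf Y_\beta)$ has a law within $\sum_bd_b$ of $Q_0\times\dots\times Q_\beta$. The remaining positions are independent of everything else. This proves (\ref{Ideal}).

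{\em Step 4: noisy gates.} The uniform variable, when needed, is obtained to within $e^{-n}$ from $O(n)$ coins. Each letter computed by the ideal encoder is then a function of $O(n)$ wires: the source letters, the coins and, in Step 3 only, the outputs of the preceding block. Implement it by its own tree from Lemma~\ref{LemTrees}(b) with $\zeta=e^{-n}$, and use the root as the output gate. Given $S$, the coins and the earlier outputs, each output has a law within $\zeta$ of the ideal one. So the law of $X^n$ given $S$ is within $(n+1)e^{-n}$ of the ideal law, and each of $\epsilon_1,\dots,\epsilon_4$ increases by at most this amount.

Implement each of the $O(n)$ binary digits of the ideal decoder by Lemma~\ref{LemTrees}(a). Bundles of width $O(\log n)$ add at most $1/n$ to the error. Thus $R$ is achievable with fan-in $r$. The circuits have size $e^{O(n)}$ and, since $\beta$ is constant, depth $O(n)$.

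{\em Step 5: polynomial size.} Let the source be i.i.d.\ and $g$ letterwise, so that $\pi_k(\delta)$ decays exponentially. Take $R'>R$ still below the capacity for $W_r$. Cut $S$ into segments of lengths between $\ell$ and $2\ell$, where $\ell=\lceil K'\log n\rceil$. Give a segment of length $k'$ its own $\lceil k'h/R'\rceil$ device inputs. This uses at most $nR/R'+o(n)\le n$ inputs; constant gates feed the others.

Encode each segment by the construction above at rate $R'$. For large $K'$, each segment has defect at most $n^{-2}$ with its ideal decoder. The segments are independent, so the total defect is at most the sum of theirs, which is $O(1/n)$. Implement the decoders with bundles of width $O(\log n)$ as before. Each segment needs size $e^{O(\ell)}=n^{O(1)}$ and depth $O(\ell)$.
\end{IEEEproof}

\begin{theorem}\label{ThConverse}
Let the device be memoryless and let $R>\Cp_\theta(W)$. There are $\delta,c>0$ such that every code with $kh\ge nR$, of any size and fan-in, satisfies
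\[
\epsilon\ge1-\pi_k(\delta)-2e^{-cn}.
\]
This remains true if the decoder is faultless. For encoders without read-back, the same conclusion holds whenever $R>\Cp^\circ_\theta(W)$.
\end{theorem}

\begin{IEEEproof}
The constants $c>0$ and $0<\delta<\min(h_1,h_2)$ are fixed at the end. Replace the decoder by a maximum a posteriori map $\psi$, which does not increase $\epsilon_1$. Take optimal $\phi,\chi,Q$, and let $P$ be the law of $(S,V^n,X^n,Z^n)$. Let $\Omega$ be the event that $S$ is $\delta$-typical, that $\psi,\phi,\chi$ are all correct, and that
\begin{equation}\label{Ratio}
P(Y^n|S)\le e^{cn}Q(Y^n|T).
\end{equation}
The pairs violating (\ref{Ratio}) have probability at most $e^{-cn}$ under $P_SQ$, hence at most $e^{-cn}+\epsilon_4$ under $P$. Therefore $P(\Omega)\ge1-\pi_k(\delta)-\epsilon-e^{-cn}$. It is enough to derive a contradiction from $P(\Omega)\ge e^{-cn}$.

{\em Step 1: change of measure.} Put $\tilde P=P(\cdot|\Omega)$, so that $D(\tilde P\|P)\le cn$. From now on, entropies and expectations refer to $\tilde P$. Under this law $T$ is a function of $Y^n$ and also of $Z^n$, and $S$ is a function of $X^n$. For any functions $\Gamma,\Lambda$ of $(S,V^n,X^n,Z^n)$ and any channel $q$,
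\begin{equation}\label{Sandwich}
\Ex[-\log P(\Gamma|\Lambda)]-cn\ \le\ H(\Gamma|\Lambda)\ \le\ \Ex[-\log q(\Gamma|\Lambda)].
\end{equation}
The left inequality follows from data processing and the chain rule for divergence; the right one is Gibbs' inequality. With typicality, (\ref{Sandwich}) gives
\begin{equation}\label{Source}
H(T)\ge k(h_1-\delta)-cn,\qquad H(S|T)\ge k(h_2-\delta)-cn.
\end{equation}
With (\ref{Ratio}), it gives $H(Y^n|S)\ge H(Y^n|T)-2cn$. That is, $I(S;Y^n|T)\le2cn$, or
\begin{equation}\label{Leak}
H(S|T)\le H(S|T,Y^n)+2cn.
\end{equation}

Expand $D(\tilde P\|P)$ by the chain rule in the order $S,V_1,X_1,\dots,V_n,X_n,Z_1,\dots,Z_n$. Let $D_i$ and $D'_i$ be the terms belonging to $X_i$ and $Z_i$. By (\ref{Factor}) and the memorylessness of the device, they are conditional divergences from $W(\cdot|V_i)$ and $F(\cdot|X_i)$. All terms are nonnegative, so
\begin{equation}\label{Budget}
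\sum_i(D_i+D'_i)\le cn.
\end{equation}

{\em Step 2: bounds on $H(T)$.} Put $U_i=(T,X^{i-1})$. Since $Y^{i-1}$ is a function of $X^{i-1}$,
\begin{equation}\label{B1}
H(T)=H(Y^n)-H(Y^n|T)\le\sum_iI(U_i;Y_i).
\end{equation}
For $Z^n$ we bound $H(X^n,Z^n|T)$ in two ways. The chain rule in the order $Z_1,X_1,Z_2,X_2,\dots$ gives
\[
H(X^n,Z^n|T)\le H(Z^n|T)+\sum_iH(X_i|U_i,Z_i).
\]
On the other hand, (\ref{Sandwich}) gives $H(Z^n|T,X^n)\ge\sum_iH(Z_i|X_i)-cn$. Since $H(X^n|T)=\sum_iH(X_i|U_i)$, it follows that
\[
H(X^n,Z^n|T)\ge\sum_iH(X_i,Z_i|U_i)-cn.
\]
Comparing the two bounds yields $H(Z^n|T)\ge\sum_iH(Z_i|U_i)-cn$. Hence
\begin{equation}\label{B2}
H(T)=H(Z^n)-H(Z^n|T)\le\sum_iI(U_i;Z_i)+cn.
\end{equation}

{\em Step 3: bounds on $H(S|T)$.} By (\ref{Budget}),
\[
H(X^n|S)\ge\sum_iH(X_i|S,V^i,X^{i-1})=\sum_i\big(\Ex[-\log W(X_i|V_i)]-D_i\big)\ge\sum_iH(X_i|V_i)-cn.
\]
As $H(X_i|V_i)\ge H(X_i|U_i,V_i)$, this gives
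\begin{equation}\label{B3}
H(S|T)=H(X^n|T)-H(X^n|S)\le\sum_iI(V_i;X_i|U_i)+cn.
\end{equation}
Next, $H(S|T,Y^n)=H(X^n|T,Y^n)-H(X^n|S,Y^n)$. So (\ref{Leak}) gives
\begin{equation}\label{B4}
H(S|T)\le\sum_iH(X_i|U_i,Y_i)-H(X^n|S,Y^n)+2cn.
\end{equation}
For a general encoder we drop the negative term. Without read-back, (\ref{FactorPlain}) shows that under $P$ the $X_i$ are independent given $(S,V^n,Y^n)$, with laws depending only on $(V_i,Y_i)$. Then (\ref{Sandwich}) gives $H(X^n|S,Y^n)\ge H(X^n|S,V^n,Y^n)\ge\sum_iH(X_i|V_i,Y_i)-cn$, and so
\begin{equation}\label{B5}
H(S|T)\le\sum_iI(V_i;X_i|U_i,Y_i)+3cn.
\end{equation}

{\em Step 4: return to an admissible law.} Let $\iota$ be an independent uniform position. Put $U=(\iota,U_\iota)$ and $(V,X,Y,Z)=(V_\iota,X_\iota,Y_\iota,Z_\iota)$. Each sum in (\ref{B1})--(\ref{B5}) is at most $n$ times the corresponding quantity for $(U,V,X,Y,Z)$.

The pair $(U_i,V_i)$ is a function of the variables preceding $X_i$ in the order used for (\ref{Budget}). Likewise $(U_i,V_i,X_i)$ is a function of those preceding $Z_i$. Convexity of divergence therefore gives
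\[
D(\tilde P_{UVXZ}\|\tilde P_{UV}WF)\le\frac1n\sum_i(D_i+D'_i)\le c.
\]
By Pinsker's inequality and the continuity property, passing to the admissible law $\tilde P_{UV}WF$ changes each numerator by at most $Kc^{1/4}$. Now use (\ref{Source}) and $k/n\ge R/h$. Under this admissible law, $I(U;Y)$ and $I(U;Z)$ are at least $\theta R-\rho$, where
\[
\rho=R\delta/h+4c+Kc^{1/4}.
\]
The remaining numerators of (\ref{Cap}), or of (\ref{CapPlain}) when there is no read-back, are at least $(1-\theta)R-\rho$. The capacity is thus at least $R-\rho/\min(\theta,1-\theta)$. This is false once $\delta$ and $c$ are small, and their choice does not depend on the code.
\end{IEEEproof}

For devices with memory, the information-spectrum method \cite{VH}, applied to secrecy in \cite{Hayashi,BL}, gives an exact formula that is no longer single-letter.

\begin{theorem}\label{ThGeneral}
For an arbitrary device, and with no restriction on fan-in or size, every rate $0<R<\Cp^*_\theta(W)$ is achievable and no rate above $\Cp^*_\theta(W)$ is achievable.
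\end{theorem}

\begin{IEEEproof}
Take a test sequence whose value exceeds $R$. Choose $R_1>\theta R$, $R_2>(1-\theta)R$ and $R_3$ with
\[
R_1<\min\{I_-(U;Y^n),I_-(U;Z^n)\},\qquad I_+(V;Y^n|U)<R_3<I_-(V;X^n|U)-R_2.
\]
Repeat Steps 1 and 2 of the proof of Theorem~\ref{ThDirect}, applying Lemma~\ref{LemCoding} to $(U,V,X^n,Y^n,Z^n)$ with $\tau=\sqrt n$. All the bounds tend to zero. If $W$ is not deterministic, draw $l$ from coins, to within $e^{-n}$. The word $v_{m,l}$ is then a function of $S$ and the coins. Every gate of the test circuit that reads $V$ can read these wires instead and evaluate that function itself. The decoder is built as before.

If $W$ is deterministic, then $Y^n$ is a function of $V$. Replace $U$ by $(U,Y^n)$ and take $L=1$, so that $Y^n$ is a function of $u_m$. The condition on $R_2$ is met because $i(V;X^n|U,Y^n)=i(V;X^n|U)-i(V;Y^n|U)$. The conditions on $R_1$ are met because the replacement adds a conditional information density to $i(U;Y^n)$ and to $i(U;Z^n)$, and such a density is below $-\tau$ with probability at most $e^{-\tau}$.

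Conversely, let $R$ be achievable, and use the encoders as a test sequence with $U=T$ and $V=S$. If $\Gamma$ can be guessed from $\Lambda$ with vanishing error, then $P(\Gamma|\Lambda)\to1$ in probability. Hence $i(T;Z^n)/n=[\log P(T|Z^n)-\log P(T)]/n$ tends to $\theta R$ in probability. In the same way $i(T;Y^n)/n\to\theta R$ and $i(S;X^n|T)/n\to(1-\theta)R$. Finally, convexity and the triangle inequality give $\Ex\|P_{Y^n|S}-P_{Y^n|T}\|\le2\epsilon_4$. So $\Pr[i(S;Y^n|T)>\sqrt n]\le2\epsilon_4+e^{-\sqrt n}$, and $I_+(S;Y^n|T)\le0$. Thus $R\le\Cp^*_\theta(W)$.
\end{IEEEproof}

\section{Discussion and conclusion}\label{SecDiscussion}

To compare with the direct theorem of \cite{Simon11}, take $W=\mathrm{id}$, $V=X^n$ and $U=f^n(X^n)$ in Theorem~\ref{ThGeneral}, with $X$ satisfying the ergodicity assumptions of that paper. The normalized densities converge, and every $R$ with
\[
\theta R<\overline I(f(X);F(X)),\qquad(1-\theta)R<\overline H(X|f(X))
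\]
is achievable. These are the two counting conditions in the proof of \cite{Simon11}. That proof chooses $k/n$ to make the second nearly tight and then states their sum. For the converse, let the device be memoryless. Every admissible law has $I(U;Z)\le I(Y;Z)+I(U;X|Y)$, so
\[
\Cp_\theta(W)\le\max\,[I(U;Z)+H(X|U,Y)]\le\max_{P_X}\,[I(Y;Z)+H(X|Y)]\le C_f(F).
\]
For these devices, Theorem~\ref{ThConverse} therefore turns the weak converse of \cite{Simon11} into a strong one, at a threshold that is never higher.

An example shows the effect of gate noise. Use bits, write $H_2$ for binary entropy and put $p*p'=p(1-p')+p'(1-p)$. Let $A=\{0,1\}^2$, and let $W$ flip the two bits independently with probability $p<1/2$. Let $f$ be the exclusive or, and let $F$ compute $f$ and flip the result with probability $p'<1/2$. The source letters are independent and uniform on $\{0,1\}^d$ with $d\ge2$, and $g$ is their parity. Then $h=d$ and $\theta=1/d$. The suprema of the achievable ratios $k/n$ are
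\begin{align*}
\frac{\Cp_\theta(W)}d&=\max_{p*p\le t\le1/2}\min\left\{1-H_2(t*p'),\ \frac{1-2H_2(p)+H_2(t)}{d-1},\ \frac1{d-1}\right\},\\
\frac{\Cp^\circ_\theta(W)}d&=\min\left\{1-H_2(p*p*p'),\ \frac{1-2H_2(p)+H_2(p*p)}{d-1}\right\}.
\end{align*}
To see this, define $t\le1/2$ by $H_2(t)=H(Y|U)\ge H(Y|V)=H_2(p*p)$. Mrs.~Gerber's lemma \cite{WZ} states that $H(Z|U)\ge H_2(t*p')$. Moreover $H(X|U,Y)\le1$, $H(X|V)=2H_2(p)$ and $H(X|V,Y)=2H_2(p)-H_2(p*p)$. These facts give the upper bounds. They are attained when $V$ is uniform and $U$ is $f(V)$ observed through a binary symmetric channel.

For $p=0.05$, $p'=0.01$ and $d=4$, the first ratio is $1/3$, exactly as with faultless gates, while the second is about $0.293$. Reading the output gates thus removes the whole cost of their noise. Here $\Cp_\theta(W)=\Cp_\theta(\mathrm{id})=4/3$, whereas $C_f(F)\ge2-H_2(p')>1.9$, so a fixed target function need not reach $C_f(F)$.

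Merging the gate noise with the device, behind a faultless encoder, would predict the ratio $\min\{1-H_2(p*p*p'),1/(d-1)\}$. This is too large when $2H_2(p)>1$ and $d$ is large, because the true ratio is at most $(2-2H_2(p))/(d-1)$.

The results have limits. As in \cite{Simon11}, the constraints concern information and not computational effort: our encoders evaluate $g$ internally. The fan-in and the degree of the polynomial in Theorem~\ref{ThDirect} may grow as the rate approaches capacity, and the exact capacity at a fixed fan-in is not determined. The converse assumes that each letter of $A$ is emitted by one gate of its own. It does not cover a gate that drives several device inputs, or encoders that write and read back the bits of one letter at different times. Finally, the strong converse is proved only for memoryless devices.

\end{document}
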